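\documentclass[12pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Conjecture}{Conjecture}
\newtheorem{Problem}{Problem}

\title{\LARGE \bf Constant optimal controls in positive bilinear systems:\\ the rank-one case and a classification of control matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control system $\dot x=(A+uB)x$, $|u|\le1$, where $A\pm B$ are Metzler, and ask when a constant control maximizes or minimizes the spectral radius of the transition matrix. We prove that both extrema are attained by the constant controls $\pm1$ whenever $B$ has rank one, in every dimension and with no restriction on the signs in $B$. Thus two Hurwitz Metzler matrices with a rank-one difference are stable under arbitrary switching. This solves the absolute stability problem for Lur'e systems with one time-varying nonlinearity when the matrices at the two ends of the sector are Metzler.

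We then find all $B$ for which a constant control is a maximizer for every admissible $A$, where $A$ may involve additional states on which $B$ does not act. They are the matrices with entries of one sign, the matrices of rank one, and the matrices supported on a $2\times2$ principal block of positive determinant. For every other $B$, three additional states and two bang arcs per period give a counterexample to the conjecture of Mason, Shorten, and Angeli. We obtain the corresponding classification for minimization as well.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A_0,A_1\in\R^{n\times n}$, and consider the switched system
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
driven by a piecewise constant signal $\sigma:\R_+\to\{0,1\}$. The system is \emph{globally uniformly asymptotically stable}~(GUAS) if its solutions tend to zero uniformly in $\sigma$ and in $x(0)$ from the unit ball. It is \emph{positive} if $A_0$ and $A_1$ are \emph{Metzler}, meaning that their off-diagonal entries are nonnegative. In that case nonnegative initial states produce nonnegative solutions.

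Fast switching can imitate any convex combination of $A_0$ and $A_1$, so GUAS requires all these combinations to be Hurwitz. The following converse was proposed by Mason and Shorten~\cite{MS03} and, independently, by Angeli.

\begin{Conjecture}\label{conj}
If $A_0,A_1$ are Metzler and all their convex combinations are Hurwitz, then~\eqref{eq:sw} is GUAS.
\end{Conjecture}

Gurvits, Shorten, and Mason~\cite{GSM} proved this for $n=2$ and disproved it for large $n$. Fainshil, Margaliot, and Chigansky~\cite{FMC} found a counterexample with $n=3$. There is a companion question for stabilization: must a positive system that can be stabilized by switching have a Hurwitz convex combination? Here too the answer is yes for $n=2$ and no in general~\cite{BCV}.

The case $\rank(A_1-A_0)=1$ has a special place, since it is the \emph{absolute stability problem} for a linear plant with one time-varying sector nonlinearity. Pyatnitskii~\cite{Pyat} introduced the variational approach to stability for this problem. For positive systems, several parts of the rank-one case are known. Mason and Shorten~\cite{MS07} treated third-order systems by means of quadratic Lyapunov functions. Fornasini and Valcher~\cite{FV13} studied positive families with rank-one differences. They characterized the existence of a common linear copositive Lyapunov function, showed that the Hurwitz property passes from the subsystems to their convex hull, and settled the planar case. In~\cite{FV14} they settled stability and stabilizability for families $F+bc_i'$ with $F$ diagonal. (A prime denotes the transpose.) The positive Aizerman theorem of Drummond, Guiver, and Turner~\cite{DGT} holds in all dimensions, but assumes nonnegative input and output matrices. In our setting this assumption means that one of $A_0,A_1$ dominates the other entrywise. To our knowledge, the general rank-one case has remained open.

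We prove that Conjecture~\ref{conj} holds for all rank-one differences in all dimensions. We also determine exactly which differences $A_1-A_0$ guarantee its validity when the rest of the system, including the number of states, is arbitrary. To state this precisely, we recall the variational formulation.

\subsection{Constant controls in the variational approach}
Put $A:=(A_0+A_1)/2$ and $B:=(A_1-A_0)/2$. For Metzler $A_0,A_1$, the relaxation of~\eqref{eq:sw} is the \emph{positive bilinear control system}~(PBCS)
\begin{equation}\label{eq:pbcs}
\dot x=(A+uB)x,\qquad u\in\U,
\end{equation}
where $\U$ consists of the measurable functions with values in $[-1,1]$. Let $C(T,u)$ be its transition matrix over $[0,T]$. We write $\rho(M)$ for the spectral radius of $M$, and $\mu(M)$ for the largest real part of an eigenvalue.

\begin{Problem}\label{prob}
Given $T>0$, find the controls in $\U$ that maximize, and those that minimize, $\rho(C(T,u))$.
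\end{Problem}

For the maximization problem, Fainshil and Margaliot~\cite{FM} derived a first-order maximum principle. Hochma and Margaliot~\cite{HM} added high-order necessary conditions for singular and bang-bang controls, and proposed using them to find the structure of the optimal control. The present paper concerns the simplest possible structure, a constant control. Define
\[
\lambda^+:=\sup_{T>0,\,u\in\U}\frac{\log\rho(C(T,u))}{T},\qquad
\mu^+:=\max_{|k|\le1}\mu(A+kB),
\]
and define $\lambda^-,\mu^-$ by replacing $\sup,\max$ with $\inf,\min$. Then $\lambda^-\le\mu^-\le\mu^+\le\lambda^+$. A constant control is a maximizer for every $T$ exactly when $\lambda^+=\mu^+$, and a minimizer for every $T$ exactly when $\lambda^-=\mu^-$.

The system~\eqref{eq:sw} is GUAS if and only if $\lambda^+<0$~\cite[Thm.~1 and Remark~1]{HM}. Since $C(T,u)$ is nonnegative, some control drives a strictly positive state to the origin asymptotically if and only if $\lambda^-<0$. Adding $sI$ to $A$ adds $s$ to all four numbers. Hence Conjecture~\ref{conj} amounts to the assertion $\lambda^+=\mu^+$, and its companion to $\lambda^-=\mu^-$.

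Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The positive results use a weighted $\ell^r$ Lyapunov function whose \emph{exponent} is computed from the Perron vectors and from $B$. The negative results use the second variation of the Perron root at a singular control.

\section{Main results}\label{sec:main}
Inequalities between vectors or matrices are entrywise, $x\gg0$ means that all entries of $x$ are positive, and $\one$ is the vector of ones. A \emph{weighted $\ell^r$ norm}, $1\le r\le\infty$, is the $\ell^r$ norm composed with a positive diagonal scaling.

\subsection{Control matrices of rank one}

\begin{Theorem}\label{thm:one}
Suppose that $A_0=A-B$ and $A_1=A+B$ are Metzler and $\rank B=1$. Then for all $T>0$ and $u\in\U$,
\begin{equation}\label{eq:main}
\min_{i=0,1}\mu(A_i)\le\frac{\log\rho(C(T,u))}{T}\le\max_{i=0,1}\mu(A_i).
\end{equation}
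For every $\gamma>\max_i\mu(A_i)$ there is a weighted $\ell^r$ norm in which $\|C(t,u)\|\le e^{\gamma t}$ for all $t\ge0$ and $u\in\U$. In particular,~\eqref{eq:sw} is GUAS if and only if $A_0$ and $A_1$ are Hurwitz.
\end{Theorem}

This gives Aizerman's conjecture for such systems, even with a time-varying nonlinearity.

\begin{Corollary}\label{cor:lure}
Let $F\in\R^{n\times n}$, $b,c\in\R^n$, and $k_0<k_1$. Suppose that $F+k_0bc'$ and $F+k_1bc'$ are Metzler. The system
\[
\dot x=Fx+b\,\psi(t,c'x)
\]
is globally exponentially stable for every Carath\'eodory function $\psi$ satisfying $k_0y^2\le y\psi(t,y)\le k_1y^2$ and $\psi(t,0)=0$ if and only if these two matrices are Hurwitz.
\end{Corollary}

Indeed, each solution also solves~\eqref{eq:pbcs} for some $u\in\U$, with $A_i=F+k_ibc'$. Necessity follows by taking $\psi$ linear. No assumption is made on the signs of $b$ or $c$.

The discrete-time version shows that the joint and lower spectral radii of a nonnegative pair with a rank-one difference are attained by single matrices.

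\begin{Theorem}\label{thm:disc}
Let $M,N$ be nonnegative square matrices with $\rank(M-N)=1$. Every product $P$ of $k$ factors from $\{M,N\}$ satisfies
\[
\min\{\rho(M),\rho(N)\}^k\le\rho(P)\le\max\{\rho(M),\rho(N)\}^k.
\]
\end{Theorem}

The next example shows why the exponent $r$ has to depend on the system.

\begin{Example}\label{exa:three}
Let
\[
G=\begin{bmatrix}7/8&1/4\\1/2&0\end{bmatrix},\quad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
M=\begin{bmatrix}0&I\\G&0\end{bmatrix},\quad
N=\begin{bmatrix}0&J\\G&0\end{bmatrix}.
\]
Then $M-N=(e_1-e_2)(e_3-e_4)'$. The matrix $M$ is irreducible, with Perron root $1$ and with right and left Perron vectors $v=(2,1,2,1)'$ and $w=(4,1,4,1)'/18$. Formula~\eqref{eq:r} below gives $r=3$, and Prop.~\ref{prop:key} shows that $M$ and $N$ are nonexpansive in the unweighted $\ell^3$ norm.

No other exponent works, whatever the weights. Suppose that both matrices are nonexpansive for $(\sum_i\omega_i|x_i|^r)^{1/r}$. The function $|x|^r-|Mx|^r$ has a minimum at $v$, and differentiation shows that $(\omega_iv_i^{r-1})_i$ is a multiple of $w$. Thus $\omega_1=\omega_3=2^{3-r}\omega_2=2^{3-r}\omega_4$. Now $Ne_3=e_2$ and $Ne_4=e_1$ force $r=3$. For a norm $\max_i|x_i|/\omega_i$, the inequality $M\omega\le\omega$ makes $\omega$ a multiple of $v$, but $Nv\le v$ fails.~\qed
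\end{Example}

\subsection{Classification of control matrices}
An \emph{embedding} of $B\in\R^{m\times m}$ is any PBCS of order $n\ge m$ with control matrix $\diag(B,0)$. We denote this padded matrix by $B$ too. Thus $B$ describes what is switched, and the rest of the positive system is arbitrary. Call $B$ \emph{max-rigid} if $\lambda^+=\mu^+$ for every embedding, and \emph{min-rigid} if $\lambda^-=\mu^-$ for every embedding. In other words, $B$ is max-rigid when Conjecture~\ref{conj} holds for all its embeddings.

We say that $B$ has \emph{one sign} if $B\ge0$ or $B\le0$. We call $B$ \emph{planar} if it has rank two and all its nonzero entries lie in a $2\times2$ principal submatrix, denoted by $\hat B$.

\begin{Theorem}\label{thm:class}
Let $B\in\R^{m\times m}$.
\begin{enumerate}
\item[(a)] $B$ is max-rigid if and only if it has one sign, or has rank one, or is planar with $\det\hat B>0$.
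\item[(b)] $B$ is min-rigid if and only if it has one sign, or has rank one, or is planar with $\det\hat B<0$, or is diagonal.
\end{enumerate}
If $B$ is not max-rigid, there are an embedding of order $m+3$ and a $\tau>0$ such that
\[
\mu^+<0\quad\text{and}\quad\rho(e^{\tau A_0}e^{\tau A_1})>1.
\]
If $B$ is not min-rigid, there are an embedding of order $m+3$ and a $\tau>0$ such that
\[
\mu^->0\quad\text{and}\quad\rho(e^{\tau A_0}e^{\tau A_1})<1.
\]
\end{Theorem}

The rigidity of matrices with one sign is the standard comparison principle. The min-rigidity of diagonal matrices is also known, in the form of an averaging inequality~\cite{HSV}; see~\cite{CMCCB} for a related convexity result.

\begin{Remark}
The additional states cannot simply be dropped, because Conjecture~\ref{conj} holds for $n=2$. For instance, $\diag(1,-1)$ is not max-rigid, yet it gives no counterexample of order two. If the order $n$ is prescribed, Thm.~\ref{thm:class} gives a complete answer for those $B\in\R^{n\times n}$ that have at least three indices with zero row and zero column. For other $B$ the listed conditions remain sufficient.~\qed
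\end{Remark}

\subsection{More than two subsystems}
Fix a set of positions $\mathcal S\subseteq\{1,\dots,m\}^2$. An \emph{$\mathcal S$-family} is a finite family of Metzler matrices, of a common order $n\ge m$, that agree outside $\mathcal S$. Call a family \emph{stabilizable} if some switching signal drives some $x(0)\gg0$ to the origin asymptotically.

\begin{Corollary}\label{cor:pattern}
(a) Every $\mathcal S$-family whose convex hull consists of Hurwitz matrices is GUAS if and only if $\mathcal S$ lies in one row, lies in one column, or equals $\{(i,j),(j,i)\}$ for some $i\ne j$.

(b) Every stabilizable $\mathcal S$-family has a Hurwitz convex combination if and only if $\mathcal S$ lies in one row, in one column, or on the diagonal.
\end{Corollary}

The sufficiency of the row and column conditions is familiar; compare~\cite{BN}. In contrast to Corollary~\ref{cor:pattern}, Thms.~\ref{thm:one} and~\ref{thm:disc} do not extend to three subsystems.

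\begin{Example}\label{exa:modes}
The matrices
\[
M_0=\begin{bmatrix}2&0\\2&1\end{bmatrix},\quad
M_1=\begin{bmatrix}0&0\\4&1\end{bmatrix},\quad
M_2=\begin{bmatrix}0&1\\4&0\end{bmatrix}
\]
have pairwise differences of rank one, all with range spanned by $(1,-1)'$. Their convex combinations have spectral radius at most $2$, but $M_1M_0M_2e_2=10e_2$ and $10>2^3$. In the Appendix we verify this and deduce that there are three Metzler matrices of the form $F+bc_i'$ whose convex hull is Hurwitz and whose switched system is not GUAS.~\qed
\end{Example}

\section{Proofs}\label{sec:proofs}
We use the following standard facts~\cite{BP,HJ}. An irreducible Metzler matrix $P$ has the simple eigenvalue $\mu(P)$, with right and left eigenvectors $v,w\gg0$. If $w'v=1$, the derivative of $\mu$ at $P$ in the direction $E$ is $w'Ev$. We also use the comparison principle: if two time-varying Metzler matrices are ordered, so are their transition matrices.

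\subsection{Power means}
Fix $v,w\gg0$ with $w'v=1$. For $x\gg0$ and real $r\ne0$, let
\[
V_r(x):=\Big(\sum_iw_iv_i\,(x_i/v_i)^r\Big)^{1/r}.
\]
Let $V_0$ be the corresponding weighted geometric mean, $V_\infty(x):=\max_ix_i/v_i$, and $V_{-\infty}(x):=\min_ix_i/v_i$. These functions are positively homogeneous. For $r\ge1$, $V_r$ is the restriction of a weighted $\ell^r$ norm. For $r\le1$ it is concave, hence superadditive.

We treat both cases at once. In the \emph{upper case}, $r\ge1$ and $\preceq$ stands for $\le$. In the \emph{lower case}, $r\le1$ and $\preceq$ stands for $\ge$. For finite $r$ put
\[
\phi(t):=\begin{cases}t^r/r,&r\ne0,\\ \log t,&r=0,\end{cases}
\qquad
\Phi(x):=\sum_iw_iv_i\,\phi(x_i/v_i)=\phi(V_r(x)).
\]
The function $\phi$ is increasing. It is convex in the upper case and concave in the lower case.

\begin{Proposition}\label{prop:transfer}
Let $\gamma>0$, and let $M_1,\dots,M_h$ be nonnegative matrices without zero rows such that $V_r(M_ix)\preceq\gamma V_r(x)$ for all $i$ and all $x\gg0$. Then every product $P$ of $k$ of these matrices satisfies $\rho(P)\preceq\gamma^k$. If $M(t)$ is measurable with values in their convex hull, then the transition matrix of $\dot x=M(t)x$ satisfies
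\[
V_r(C(t)x)\preceq e^{\gamma t}V_r(x)\quad(x\gg0),\qquad \rho(C(t))\preceq e^{\gamma t}.
\]
In the upper case the same bounds hold for the induced norms of $P$ and $C(t)$.
\end{Proposition}

{\sl Proof.}
We have $V_r(Px)\preceq\gamma^kV_r(x)$. In the upper case this bounds the induced norm, which for a nonnegative matrix is attained on the nonnegative orthant. In the lower case $\gamma^{kj}\le V_r(P^jv)\le V_\infty(P^jv)$ for all $j$, so $\rho(P)\ge\gamma^k$.

By subadditivity or superadditivity, the hypothesis passes to any convex combination $M$. Applying it to the exponential series gives $V_r(e^{tM}x)\preceq e^{\gamma t}V_r(x)$. This proves the inequality for piecewise constant $M(t)$, and approximation in $L^1$ proves it in general. The bounds on $C(t)$ follow as for $P$.~\qed

\subsection{Proof of Thms.~\ref{thm:one} and~\ref{thm:disc}}
If $M\ge0$, $Mv=v$, and $w'M=w'$, then Jensen's inequality gives $V_r(Mx)\preceq V_r(x)$ for \emph{every} $r$. This classical fact underlies optimal diagonal scaling~\cite{SW} and the general relative entropy inequality~\cite{MMP}. The main step of the proof uses the free parameter $r$ to accommodate a second matrix. A rank-one change acts by interchanging two nonnegative signals, and we choose $r$ so that the Jensen bound is invariant under this interchange.

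\begin{Proposition}\label{prop:key}
Let $M$ and $N=M-bc'$ be nonnegative and without zero rows. Suppose that $Mv=v$ and $w'M=w'$, with $v,w\gg0$ and $w'v=1$. Put $\kappa:=(w'b)(c'v)$. If $\kappa\ge0$ [$\kappa\le0$], there is an $r\in[1,\infty]$ [$r\in[-\infty,1]$] such that, in the upper [lower] case,
\[
V_r(Mx)\preceq V_r(x)\quad\text{and}\quad V_r(Nx)\preceq V_r(x)\qquad\text{for all }x\gg0.
\]
\end{Proposition}

{\sl Proof.}
Suppose first that $c'v=0$ or that $b$ has one sign. Then $Nv=v-(c'v)b\preceq v$, and we take $r=\infty$ [$r=-\infty$]. If $w'b=0$ or $c$ has one sign, then $w'N=w'-(w'b)c'\preceq w'$, and we take $r=1$.

In the remaining case, split $b=b_+-b_-$ and $c=c_+-c_-$ into positive and negative parts. The four numbers $p_\pm:=c_\pm'v$ and $q_\pm:=w'b_\pm$ are positive, and $\kappa=(q_+-q_-)(p_+-p_-)\ne0$. Define
\begin{equation}\label{eq:r}
r:=1+\frac{\log(q_+/q_-)}{\log(p_+/p_-)}.
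\end{equation}
Then $r-1$ has the sign of $\kappa$, and
\begin{equation}\label{eq:theta}
q_+p_+^{1-r}=q_-p_-^{1-r}=:\theta.
\end{equation}
Let $D\ge0$ be the entrywise minimum of $M$ and $N$. Since the positive part of $bc'$ is $b_+c_+'+b_-c_-'$,
\begin{equation}\label{eq:cross}
M=D+b_+c_+'+b_-c_-',\qquad N=D+b_+c_-'+b_-c_+'.
\end{equation}

Fix $x\gg0$ and write $\xi_j:=x_j/v_j$. For $y_+,y_->0$, let $X(y_+,y_-):=Dx+y_+b_++y_-b_-$. The identity $v=Dv+p_+b_++p_-b_-$ shows that $X_i/v_i$ is a convex combination of the numbers $\xi_j$, $y_+/p_+$, and $y_-/p_-$. By Jensen's inequality,
\[
v_i\phi(X_i/v_i)\preceq\sum_jD_{ij}v_j\phi(\xi_j)+(b_+)_ip_+\phi(y_+/p_+)+(b_-)_ip_-\phi(y_-/p_-).
\]
Multiplying by $w_i$ and summing yields
\begin{equation}\label{eq:jensen}
\Phi(X(y_+,y_-))\preceq\sum_j(D'w)_jv_j\phi(\xi_j)+S(y_+,y_-),
\end{equation}
where
\[
S(y_+,y_-):=q_+p_+\phi(y_+/p_+)+q_-p_-\phi(y_-/p_-).
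\]
By~\eqref{eq:theta}, $S$ equals $\theta\phi(y_+)+\theta\phi(y_-)$, up to an additive constant when $r=0$. Thus $S$ is symmetric in its two arguments.

By~\eqref{eq:cross}, $Mx=X(c_+'x,c_-'x)$ and $Nx=X(c_-'x,c_+'x)$. Hence~\eqref{eq:jensen} gives the same bound for $\Phi(Mx)$ and $\Phi(Nx)$. A second application of Jensen's inequality gives
\[
S(c_+'x,c_-'x)\preceq\sum_j(q_+c_++q_-c_-)_jv_j\phi(\xi_j).
\]
Finally, $D'w+q_+c_++q_-c_-=M'w=w$. Therefore $\Phi(Mx)\preceq\Phi(x)$ and $\Phi(Nx)\preceq\Phi(x)$, and the claim follows because $\phi$ is increasing.~\qed

We can now prove the two theorems. Suppose first that $M$ and $N=M-bc'$ have positive entries. Scale them so that $\rho(M)=1$, and let $v,w$ be the Perron vectors of $M$ with $w'v=1$. We claim that
\begin{equation}\label{eq:sign}
\kappa>0\ \Longrightarrow\ \rho(N)<1,\qquad \kappa<0\ \Longrightarrow\ \rho(N)>1.
\end{equation}
The function $t\mapsto\rho(M-tbc')$ has derivative $-\kappa$ at zero. So it suffices to show that, when $\kappa\ne0$, it never equals $1$ on $(0,1]$. If $(M-tbc')y=y$ with $y\gg0$, multiplication by $w'$ gives $(w'b)(c'y)=0$. Then $c'y=0$ and $My=y$. Hence $y$ is a multiple of $v$ and $c'v=0$, a contradiction. This proves~\eqref{eq:sign}.

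Label the matrices so that $\rho(M)\ge\rho(N)$. Then $\kappa\ge0$, and the upper case of Prop.~\ref{prop:key} applies. With the opposite labeling, the lower case applies. Prop.~\ref{prop:transfer} now proves Thm.~\ref{thm:disc} for positive matrices. For nonnegative ones, add $\epsilon\one\one'$ to both and let $\epsilon\downarrow0$.

For Thm.~\ref{thm:one}, apply the same argument to $A_i+sI+\epsilon\one\one'$, $i=0,1$, with $s$ so large that $A_i+sI\ge0$. The continuous-time part of Prop.~\ref{prop:transfer} gives~\eqref{eq:main} for $A+\epsilon\one\one'$, and we let $\epsilon\downarrow0$. Given $\gamma$, fix $\epsilon>0$ such that $\mu(A_i+\epsilon\one\one')\le\gamma$ for $i=0,1$. The perturbed transition matrix then has weighted $\ell^r$ norm at most $e^{\gamma t}$. It dominates $C(t,u)\ge0$, so $C(t,u)$ satisfies the same bound.~\qed

\subsection{Proof of Thm.~\ref{thm:class}: sufficiency}
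For a matrix $E$ and vectors $v,w$, define the \emph{margins} $f,g$ of $E$ by
\begin{equation}\label{eq:margins}
f_i:=w_i(Ev)_i,\qquad g_i:=v_i(E'w)_i.
\end{equation}
They are the row sums and the column sums of $\diag(w)E\diag(v)$, so $\one'f=\one'g=w'Ev$.

Suppose that $B$ is planar, supported on the indices $1,2$, and that $w'Bv=0$. Then its margins are multiples of $e_1-e_2$. The entries of $W:=\diag(w)B\diag(v)$ sum to zero, so
\begin{equation}\label{eq:det}
f_1g_1=(W_{11}+W_{12})(W_{11}+W_{21})=W_{12}W_{21}-W_{11}W_{22}=-w_1w_2v_1v_2\det\hat B.
\end{equation}

\begin{Proposition}\label{prop:diff}
Suppose that $Pv=0$ and $w'P=0$, with $v,w\gg0$ and $w'v=1$. Let $P+E$ be Metzler, and let $f,g$ be the margins of $E$. For finite $r$, $x\gg0$, and $\xi_i:=x_i/v_i$,
\begin{equation}\label{eq:diff}
\nabla\Phi(x)'(P+E)x\preceq\sum_i\big(f_i\xi_i^r+(g_i-f_i)\phi(\xi_i)\big).
\end{equation}
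\end{Proposition}

{\sl Proof.}
The left side is $\sum_{i,j}w_i(P+E)_{ij}v_j\,\xi_i^{r-1}\xi_j$. The tangent line inequality for $\phi$ reads
\[
\xi_i^{r-1}\xi_j\preceq\xi_i^r+\phi(\xi_j)-\phi(\xi_i),
\]
with equality for $i=j$. The coefficients $w_i(P+E)_{ij}v_j$ are nonnegative for $i\ne j$, and have row sums $f$ and column sums $g$. Summation gives~\eqref{eq:diff}.~\qed

Consider an embedding of one of the matrices listed in Thm.~\ref{thm:class}. We must bound $\rho(C(T,u))$ from above by $e^{\mu^+T}$ in~(a), and from below by $e^{\mu^-T}$ in~(b). If $B$ has one sign, this follows from the comparison principle. If $B$ has rank one, it follows from Thm.~\ref{thm:one}.

In the other cases we may assume, by adding $\epsilon\one\one'$ to $A$ and passing to the limit, that $A\pm B$ have positive off-diagonal entries. Choose $k^*\in[-1,1]$ attaining $\mu^+$ in~(a), or $\mu^-$ in~(b). Put $P:=A+k^*B$, shift $A$ so that $\mu(P)=0$, and let $v,w$ be the Perron vectors of $P$ with $w'v=1$. We show that $\rho(C(T,u))\preceq1$, where (a) is the upper case and (b) the lower case.

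\emph{Diagonal $B$ in (b).} Take $r=0$ and $E=(u(t)-k^*)B$. Then $f=g$, so the right side of~\eqref{eq:diff} is $(u(t)-k^*)w'Bv$. This is nonnegative because $k^*$ is a minimizer. Thus $V_0$ does not decrease along positive trajectories, and Prop.~\ref{prop:transfer}, applied to the single matrix $C(T,u)$, gives $\rho(C(T,u))\ge1$.

\emph{Planar $B$ with $w'Bv=0$.} We may suppose that the supporting indices are $1,2$. By~\eqref{eq:det}, the margins of $B$ satisfy $g=(1-r)f$ for a real number $r$ such that $r-1$ has the sign of $\det\hat B$. For this $r$ and $E=(u(t)-k^*)B$, the right side of~\eqref{eq:diff} vanishes. (If $r=0$, use $\one'f=0$.) As before, $\rho(C(T,u))\preceq1$. This argument used $w'Bv=0$, but not the extremality of $k^*$.

\emph{Planar $B$ with $w'Bv\ne0$.} Now $k^*=\pm1$. Replacing $B$ by $-B$ preserves $\det\hat B$, so we may take $P=A_1$. In~(a) we have $w'Bv>0$ and $\det\hat B>0$. Let $B_t:=B-te_1e_1'$, and let $t$ be the first positive value at which $w'B_tv$ or the determinant of the leading $2\times2$ block of $B_t$ vanishes. Consider the Metzler pair $P$, $P-2B_t$.

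If the determinant vanishes, then $\rank B_t\le1$ and $w'B_tv\ge0$. Apply Props.~\ref{prop:key} and~\ref{prop:transfer} to $I+P/s$ and $I+(P-2B_t)/s$ with $s$ large. They show that all transition matrices of this pair have spectral radius at most one. If the determinant is still positive, then $w'B_tv=0$, and the preceding case gives the same conclusion. Since $A_0\le P-2B_t$, the comparison principle yields $\rho(C(T,u))\le1$.

In~(b) we have $w'Bv<0$ and $\det\hat B<0$. The same argument applies with $B_t:=B+te_1e_1'$ and all inequalities reversed.~\qed

\subsection{Proof of Thm.~\ref{thm:class}: necessity}
We construct an embedding in which $u\equiv0$ is a singular control and, to second order, a square wave outperforms all constant controls. The second variation depends on $B$ only through its margins. We therefore begin by finding out which margins are available.

Let $Z(B)$ be the closure of the set of pairs $(\alpha f,\beta g)$, where $\alpha,\beta>0$ and $f,g$ are the margins of $B$ for some $v,w\gg0$ with $w'Bv=0$. Call a pair $(f,g)$ \emph{elementary} if $f=e_i-e_k$ and $g=e_j-e_l$, with $i\ne k$ and $j\ne l$.

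\begin{Proposition}\label{prop:margins}
Suppose that $B$ has entries of both signs and $\rank B\ge2$. Then $Z(B)$ contains an elementary pair $(f,g)$ such that
\begin{itemize}
\item $g=-f$, if $B$ is planar with $\det\hat B>0$;
\item $g=f$, if $B$ is diagonal, or planar with $\det\hat B<0$;
\item $g\ne\pm f$, if $B$ is neither planar nor diagonal.
\end{itemize}
\end{Proposition}

{\sl Proof.}
\emph{Step 1.} Suppose that rows $i,k$ of $B$ are linearly independent. Let $w=w_ie_i+w_ke_k$ with $w_i,w_k>0$, put $h:=B'w$, and suppose that $h_j>0>h_l$. We claim that $(\pm(e_i-e_k),e_j-e_l)\in Z(B)$ for some choice of sign.

The positive vectors in the hyperplane $h^\perp$ form a nonempty relatively open set. Its closure contains $v^0:=e_j/h_j-e_l/h_l$. Row $i$ is not a multiple of $h'$, so we can choose $v\gg0$ in $h^\perp$, arbitrarily close to $v^0$, with $(Bv)_i\ne0$. For these $v,w$, the margin $f$ is a nonzero multiple of $e_i-e_k$, and $g$ is close to $e_j-e_l$. Since $Bv$ has entries of both signs, there is a $y\gg0$ with $y'Bv=0$. Replacing $w$ by $w+\epsilon y\gg0$ and letting $\epsilon\downarrow0$ shows that $(f,g)\in Z(B)$. Normalize $f$ and let $v\to v^0$ to obtain the claim.

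\emph{Step 2.} Call a $2\times2$ submatrix \emph{mixed} if it is nonsingular and has entries of both signs. We show that $B$ has a mixed submatrix. Suppose not, and pick $B_{ij}>0>B_{kl}$. If $i\ne k$ and $j\ne l$, then $B_{il}B_{kj}=B_{ij}B_{kl}\ne0$. So in every case some row or column has entries of both signs. Transposing and relabeling if necessary, assume that $B_{ij}>0>B_{il}$. Then column $l$ is a negative multiple of column $j$. As $\rank B\ge2$, some column is independent of column $j$ on two of the rows. On these rows it forms a mixed submatrix with column $j$ or with column $l$, a contradiction.

For a mixed submatrix with rows $i,k$ and columns $j,l$, we have $h_jh_l<0$ for a nonempty open set of $(w_i,w_k)\gg0$. Indeed, the image of the open quadrant under $(w_i,w_k)\mapsto(h_j,h_l)$ is open and connected. If it missed $\{h_jh_l<0\}$, it would lie in the first quadrant or in the third, and the submatrix would have one sign. Thus Step~1 applies to every mixed submatrix.

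If $B$ is planar or diagonal, a mixed submatrix is principal, and we obtain an elementary pair with $g=\pm f$. The sign is determined by~\eqref{eq:det} in the planar case, and by the equality of the two margins in the diagonal case. This proves the first two assertions.

\emph{Step 3.} Suppose that $Z(B)$ has no elementary pair with $g\ne\pm f$. Then $\{j,l\}=\{i,k\}$ whenever Step~1 applies, so every mixed submatrix is principal. Take one, with indices $i,k$. On the open set from Step~2 we must have $h_a=0$ for all $a\notin\{i,k\}$. Otherwise Step~1 would apply to $a$ and to whichever of $i,k$ gives the opposite sign. Hence rows $i,k$ vanish outside columns $i,k$. Transposing $B$ interchanges $f$ and $g$, so columns $i,k$ also vanish outside rows $i,k$. Thus every mixed submatrix is a diagonal block of $B$.

Fix one such block. If $B$ vanishes outside it, then $B$ is planar. Otherwise, take any nonzero entry outside the block and an entry of the opposite sign inside. They determine a second mixed submatrix. It must be principal, so both entries are diagonal. It must also be a diagonal block of $B$, and it shares exactly one index with the first block. This forces the off-diagonal entries of the first block to vanish. Hence $B$ is diagonal.~\qed

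Next we introduce the second variation. Put $n:=m+3$ and $\iota:=\sqrt{-1}$, and pad vectors in $\R^m$ with zeros. Consider data $(L,\Gamma,f,g)$ of order $n$ such that:
\begin{itemize}
\item $L$ is irreducible and Metzler, with $L\one=L'\one=0$;
\item $\Gamma$ is diagonal and nonnegative, with $\Gamma_{nn}>0$;
\item $\one'f=\one'g=0$.
\end{itemize}
For imaginary $s$, let $H(s):=g'y$, where $(s\Gamma-L)y=f$. Define
\begin{equation}\label{eq:K}
K:=\sum_{h=1,3,5,\dots}\frac{8}{\pi^2h^2}\re H(3h\iota).
\end{equation}
The weights in this series sum to one.

Both $H(0)$ and $K$ are well defined and continuous in the data. For $s=0$, the solution $y$ is unique up to a multiple of $\one$, and $H(0)=g'(\one\one'-L)^{-1}f$. For imaginary $s\ne0$, taking absolute values in each equation gives the entrywise inequality
\[
(\delta e_ne_n'-L)|y|\le|f|,\qquad \delta:=|s\Gamma_{nn}-L_{nn}|-|L_{nn}|>0.
\]
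The matrix on the left is an irreducibly diagonally dominant M-matrix, so it has a nonnegative inverse~\cite{BP}. Hence $s\Gamma-L$ is invertible. For $|s|\ge3$ we may replace $\delta$ by its value at $s=3\iota$. Thus~\eqref{eq:K} converges locally uniformly in the data.

\begin{Proposition}\label{prop:ring}
Let $(f,g)$ be an elementary pair in $\R^m$ with $g\ne-f$. There are $L$ and $\Gamma$ as above, with $\Gamma_{aa}=0$ for all $a\le m$, such that
\begin{equation}\label{eq:gap}
K>\max\{0,H(0)\}.
\end{equation}
\end{Proposition}

{\sl Proof.}
Write $f=e_i-e_k$ and $g=e_j-e_l$. To a cyclically ordered list of indices we associate the matrix given by $(Ly)_a=y_{a^-}-y_a$, where $a^-$ is the predecessor of $a$. Rows of unlisted indices are zero. Put $z:=1/(1+s)$.

\emph{Case 1: $j\ne k$ and $l\ne i$.} Use the list
\[
i,\ j,\ n-1,\ k,\ l,\ n,\ \text{all remaining indices},
\]
omitting $j$ if $j=i$ and $l$ if $l=k$. Let $\Gamma_{aa}=1$ for $a=n-1,n$, and $\Gamma_{aa}=0$ otherwise. The equations reduce to
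\[
y_j=y_i=1+zy_k,\qquad y_l=y_k=-1+zy_i.
\]
They are solved by $y_i=-y_k=1/(1+z)$, so $H(s)=1+s/(2+s)$. For real $\nu\ne0$,
\[
\re H(\iota\nu)=1+\frac{\nu^2}{4+\nu^2}>1=H(0),
\]
and~\eqref{eq:gap} follows.

\emph{Case 2: $j=k$ or $l=i$.} Only one of these equalities holds, since $g\ne-f$. Replacing $(f,g)$ by $(-f,-g)$ preserves $H$, so we may assume that $j=k$ and $l\notin\{i,k\}$. Take the matrix of the list
\[
i,\ n-2,\ n-1,\ l,\ n,\ \text{all remaining indices except }k,
\]
and subtract $R(e_k-e_n)(e_k-e_n)'$, where $R>0$. Let the last three diagonal entries of $\Gamma$ be $1,1,2$, and the others zero. The equations reduce to
\[
y_i=y_n+1,\qquad y_l=z^2y_i,\qquad y_k=y_n-1/R,\qquad (1+2s)y_n=y_l-1.
\]
With $\Delta(s):=2s^2+5s+4$, they are solved by $y_n=-(s+2)/\Delta(s)$ and $y_l=2/\Delta(s)$. Hence
\[
H(s)=-\frac1R-\frac{s+4}{\Delta(s)},\qquad
\re H(\iota\nu)=-\frac1R+\frac{3\nu^2-16}{|\Delta(\iota\nu)|^2}.
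\]
Here $H(0)<0$. The last fraction is positive for $\nu\ge3$ and does not depend on $R$, so $K>0$ for large $R$.~\qed

Suppose now that $B$ is not listed in Thm.~\ref{thm:class}(a). By Props.~\ref{prop:margins} and~\ref{prop:ring}, inequality~\eqref{eq:gap} holds for some pair in $Z(B)$. It survives small perturbations of the data and positive rescalings of $f$ and $g$. We may therefore make the following changes, in this order.

First, take $f,g$ to be the margins of $B$ for some $v,w\gg0$ with $w'Bv=0$. Second, add a small positive multiple of $\one\one'-nI$ to $L$, making its off-diagonal entries positive. Third, multiply $w$ by a sufficiently small positive number, set $\Gamma_{aa}:=w_av_a$ for $a\le m$, and make any remaining zero diagonal entry of $\Gamma$ slightly positive.

Extend $v,w$ by $v_a:=1$ and $w_a:=\Gamma_{aa}$ for $a>m$, and put
\[
P:=\diag(w)^{-1}L\diag(v)^{-1},\qquad W:=\diag(w)B\diag(v).
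\]
For small $\epsilon$, the matrices $P\pm\epsilon B$ are Metzler. The substitution $x=\diag(v)y$ transforms $\dot x=(P+\epsilon uB)x$ into
\[
\Gamma\dot y=(L+\epsilon uW)y,\qquad W\one=f,\quad W'\one=g.
\]

We expand the growth rate in $\epsilon$. Expansions of this kind are used in the $\pi$-test of periodic control~\cite{BFG} and, for Perron roots, in~\cite{CG}. Let $u$ have period $T:=2\pi/3$, and write $\langle\cdot\rangle$ for the mean over a period. At $\epsilon=0$ the monodromy matrix is positive, with simple Perron root $1$ and eigenvector $\one$. Hence its Perron root $e^{T\lambda(\epsilon)}$ and a Perron vector depend analytically on $\epsilon$. Floquet's substitution gives a periodic function $y=\one+\epsilon y_1+O(\epsilon^2)$ satisfying
\[
\Gamma\dot y+\lambda(\epsilon)\Gamma y=(L+\epsilon uW)y.
\]
Multiplying by $\one'$ and averaging yields $\lambda(\epsilon)\langle\one'\Gamma y\rangle=\epsilon\langle ug'y\rangle$. Since $g'\one=0$, we obtain
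\begin{equation}\label{eq:exp}
\lambda(\epsilon)=\epsilon^2\frac{\langle ug'y_1\rangle}{\tr\Gamma}+O(\epsilon^3),\qquad
\Gamma\dot y_1=Ly_1+uf.
\end{equation}
For $u\equiv1$, averaging the second equation gives $\langle g'y_1\rangle=H(0)$. Replacing $\epsilon$ by $k\epsilon$, we find that
\[
\mu(P+k\epsilon B)=k^2\epsilon^2H(0)/\tr\Gamma+O(\epsilon^3),
\]
uniformly in $|k|\le1$. For the square wave
\[
u(t)=\sgn\sin3t=\sum_{h=1,3,5,\dots}\frac{4}{\pi h}\sin3ht,
\]
Parseval's identity gives $\langle ug'y_1\rangle=K$. By~\eqref{eq:gap} and~\eqref{eq:exp}, for small $\epsilon>0$ there is a number $\eta$ such that
\[
\max_{|k|\le1}\mu(P+k\epsilon B)<\eta<\lambda(\epsilon),
\]
where $\lambda(\epsilon)$ corresponds to the square wave. Then $A:=(P-\eta I)/\epsilon$ and $\tau:=\epsilon\pi/3$ satisfy $\mu^+<0$ and $\rho(e^{\tau A_0}e^{\tau A_1})>1$.

If $B$ is not listed in~(b), then $Z(B)$ contains an elementary pair with $g\ne f$. Applying Prop.~\ref{prop:ring} to $(f,-g)$ gives $K<\min\{0,H(0)\}$ for $(f,g)$. The same construction now yields $\mu^->0$ and $\rho(e^{\tau A_0}e^{\tau A_1})<1$. This completes the proof of Thm.~\ref{thm:class}.~\qed

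\subsection{Proof of Corollary~\ref{cor:pattern}}
For sufficiency we may again assume that all off-diagonal entries are positive. Indeed, adding a small multiple of $\one\one'$ preserves a Hurwitz convex hull in~(a), and the lower bound proved for~(b) passes to the limit. Let $P$ maximize $\mu$ over the convex hull in~(a), and minimize it in~(b). Let $v,w$ be its Perron vectors. Then $w'Ev\preceq0$ whenever $P+E$ lies in the hull. We show that $V_r(x(t))\preceq e^{\mu(P)t}V_r(x(0))$ along positive trajectories for a suitable $r$, which implies both assertions. Shift the family so that $\mu(P)=0$.

If $\mathcal S$ lies in one row, then $(P+E)v\preceq0$, and we take $r=\pm\infty$. If it lies in one column, then $w'(P+E)\preceq0$, and we take $r=1$. If $\mathcal S=\{(i,j),(j,i)\}$ in~(a), take $r=2$. The right side of~\eqref{eq:diff} is then $(w'Ev)(\xi_i^2+\xi_j^2)/2\le0$. If $\mathcal S$ lies on the diagonal in~(b), take $r=0$. The right side is then $w'Ev\ge0$.

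For necessity, suppose that $\mathcal S$ lies in no single row or column. Then it contains positions $(i,j)$ and $(k,l)$ with $i\ne k$ and $j\ne l$. For any two such positions, apply Thm.~\ref{thm:class} to $e_ie_j'-e_ke_l'$.

In~(a), the two positions must be $(i,j)$ and $(j,i)$. A third position would have to share a row or column with each of them, so it would be $(i,i)$ or $(j,j)$. By symmetry assume the former. But $e_ie_j'+e_je_i'-e_ie_i'$ is not max-rigid, so there is no third position.

In~(b), the two positions must be diagonal, say $(i,i)$ and $(k,k)$. An off-diagonal position would have to be $(i,k)$ or $(k,i)$, and by symmetry we assume the former. But $e_ie_i'+e_ke_k'-e_ie_k'$ is not min-rigid, so $\mathcal S$ lies on the diagonal.~\qed

\section{Conclusions}
Although Conjecture~\ref{conj} is false in general, it holds in every dimension in the setting of the absolute stability problem. For two Metzler matrices with a rank-one difference, Problem~\ref{prob} has a constant maximizer and a constant minimizer, and stability under arbitrary switching is decided by two eigenvalue computations. Thm.~\ref{thm:class} shows how far a condition on the control matrix alone can go. Besides rank one and entrywise ordering, only a $2\times2$ principal block of positive determinant guarantees a constant maximizer in every embedding.

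Two questions remain. One is the classification at a prescribed order $n$ when $B$ leaves fewer than three states untouched. The other is the classification of linear spaces of control matrices. Corollary~\ref{cor:pattern} treats coordinate subspaces, and Example~\ref{exa:modes} shows that rigidity of each element of a space is not enough.

\section{Appendix}
\emph{Verification of Example~\ref{exa:modes}.}
The convex combinations $M$ of $M_0,M_1,M_2$ have the form $M_0+(1,-1)'c'$, so $\det(2I-M)$ is affine on their convex hull. Its values at the vertices are $0,2,0$. Thus $\det(2I-M)\ge0$. Since the eigenvalues of $M$ are real and $\tr M\le3$, it follows that $\rho(M)\le2$.

Put $\gamma:=2.1$, so that $2<\gamma$ and $\gamma^3<10$. For an integer $d\ge2$, let $Q_i$ be the matrix of order $2d$, with $2\times2$ blocks, that has identity blocks on the block subdiagonal, $M_i/\gamma$ in the upper right corner, and zeros elsewhere. The matrices $A_i:=d(Q_i-I)$, $i=0,1,2$, are Metzler and have the form $F+bc_i'$. Every convex combination $Q$ of the $Q_i$ satisfies $Q^d=I\otimes M/\gamma$, with $M$ as above. Hence $\rho(Q)<1$, and the convex hull of the $A_i$ is Hurwitz.

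Let $p_h:=e^{-d}d^h/h!$, and define $\Theta\in\R^{d\times d}$ by $\Theta_{jk}:=p_{d+j-k}$. The $(j,k)$ block of $Q_i^{d+j-k}$ is $M_i/\gamma$, so
\[
e^{A_i}=\sum_{h\ge0}p_hQ_i^h\ge\Theta\otimes M_i/\gamma.
\]
Consequently $\rho(e^{A_1}e^{A_0}e^{A_2})\ge10\rho(\Theta)^3/\gamma^3$.

To estimate $\rho(\Theta)$, let $\Sigma$ be the symmetric matrix with entries $\sqrt{\Theta_{jk}\Theta_{kj}}$. Pairing each closed path with its reversal and using the arithmetic--geometric mean inequality gives $\tr\Theta^h\ge\tr\Sigma^h$ for all $h$. Letting $h\to\infty$ through even values, we obtain
\[
\rho(\Theta)\ge\rho(\Sigma)\ge\frac{\one'\Sigma\one}{d}
=\sum_{|h|<d}\Big(1-\frac{|h|}{d}\Big)\sqrt{p_{d+h}\,p_{d-h}}.
\]
For fixed $a>0$, Stirling's formula gives $p_{d\pm h}=(1+o(1))(2\pi d)^{-1/2}e^{-h^2/(2d)}$ as $d\to\infty$, uniformly in $|h|\le a\sqrt d$. Since $a$ is arbitrary, $\liminf_{d\to\infty}\rho(\Theta)\ge1$. Thus $\rho(e^{A_1}e^{A_0}e^{A_2})>1$ for large $d$, and the switched system is not GUAS.~\qed

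\end{document}
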